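# A Short Proof of the Optimal Ternary Censoring Rule for Compressive Sensor Networks

Claude

*Autonomous unpublished manuscript*

***Abstract-*** **To save energy in a compressive sensor network, Wu, Yang and Wang let each node send its measurement, send one bit, or stay silent. Their main theorem states that two thresholds on the likelihood ratio minimize the miss probability under a false-alarm budget and a censoring budget. This paper gives a direct proof. We sort the observations by likelihood ratio and spend the two budgets from the top, one after the other. A three-line inequality shows that no feasible rule does better. The Lagrange multipliers are read off from this inequality, and its equality case shows that every optimal rule has the threshold form when the optimal miss probability is positive. The proof holds for arbitrary densities and uses no duality theorem or perturbation argument. The closed-form thresholds of the Gaussian model follow by substitution.**

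# I. INTRODUCTION

*A. Overview*

Sensor censoring, introduced by Rago, Willett and Bar-Shalom [2], saves transmission energy by withholding uninformative observations. Wu, Yang and Wang [1] developed a ternary version for sparse signal recovery, in which each node tests whether its sparse sensing vector meets the support of the signal. Their main result [1, Theorem 3.1] identifies the optimal local rule as a test with two thresholds on the likelihood ratio (LR). Their formulas for implementation and communication cost [1, Theorems 3.4-3.6] rest on it.

The proof in [1], the only one we know for this formulation, starts from a Lagrangian with two unknown multipliers whose existence is taken for granted. Pointwise minimization leads to five cases. Two arguments by contradiction then determine the sign of a denominator and the order of the thresholds, by perturbing a rule on a small interval and using continuity of the LR. A second optimization finds the values of the thresholds.

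Tests that may decline to decide also have a long history in statistics, and the tools go back to Neyman and Pearson [3]. Chow [4] treated a fixed price for abstention, and Dantzig and Wald [5] treated multipliers for several integral constraints. Lei [6] and Sadinle, Lei and Wasserman [7] fixed the class-wise error levels and minimized ambiguity. Shekhar, Ghavamzadeh and Javidi [8] minimized the total error under an abstention budget. Two-threshold optimality for errors conditioned on a decision being made was shown by Ndaoud, Radchenko and Rava [9] and by Rava and Gang [10].

This literature suggests two other routes to the theorem of [1], each with an additional step. The route through [4-5] needs two prices that meet both budgets at once. The route through [6-7] needs the trade-off between miss level and ambiguity to be inverted.

*B. Paper Contribution*

The main idea is that the two constraints can be used in sequence, provided that all three decision regions are weighed by the *unconditional* law of the measurement. The false-alarm budget caps the weight of one region, and the censoring budget caps the weight of another. The third region must carry the rest, which forces a minimum miss probability. The contributions are as follows.

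1. We prove [1, Theorem 3.1] for arbitrary densities. The thresholds are two successive quantiles, so they are in the right order by construction. One chain of inequalities, (A.2), gives optimality, explicit multipliers, and necessity of the threshold form. It replaces the five cases and both contradiction arguments, and requires neither a search for prices nor an inversion.

2. We obtain [1, Theorems 3.4-3.6] without a second optimization. We also cover budgets large enough to allow a zero miss probability, where the cost formula of [1] needs a small correction.

The ingredients are classical. The pointwise inequalities (A.1) are the Neyman-Pearson comparison [3], applied once per class as in [6-7], which are closest to this paper in method. Here one comparison is run backwards and is fed the output of the other. The order in which we spend the budgets appears in [1, Appendix E], but only among threshold rules and after the main theorem has been proved; a similar placement of the undecided region is described in [9]. Our observation is that this accounting works against *all* rules, and therefore proves the main theorem itself. No result from these references is assumed.

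Section II recalls the model, Section III states the results, and Section IV concludes. The proofs are in the Appendix. The reconstruction algorithm of [1, Section IV] is a separate matter and is not treated.

# II. SYSTEM MODEL AND PROBLEM STATEMENT

The rule is designed separately at each node, so we drop the node index. A node observes

$$z=\mathbf{\Phi}^T(\mathbf{s}+\mathbf{v}), \tag{2.1}$$

where the signal $\mathbf{s}\in\mathbb{R}^N$ has unknown support $\mathcal{T}$, the sensing vector $\mathbf{\Phi}$ has known support $\mathcal{A}$, and $\mathbf{v}$ is noise. The two hypotheses are

$$H_0:\ \mathcal{T}\cap\mathcal{A}=\varnothing,\qquad H_1:\ \mathcal{T}\cap\mathcal{A}\neq\varnothing. \tag{2.2}$$

Let $\pi_0,\pi_1>0$ be their prior probabilities, and let $p_0,p_1$ be the corresponding densities of $z$. The unconditional density and the LR are

$$p\triangleq\pi_0p_0+\pi_1p_1,\qquad L\triangleq p_1/p_0\in[0,\infty]. \tag{2.3}$$

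Points with $p=0$ are discarded throughout. We write $\mu_0,\mu_1,\mu$ for the probability measures with densities $p_0,p_1,p$.

A *censoring rule* $u$ is a measurable partition of the observations into three regions:

- on $\mathcal{R}_0$ the node decides $H_0$ and sends one bit, written $u(z)=-1$;
- on $\mathcal{R}_1$ it decides $H_1$ and sends the measurement, written $u(z)=z$;
- on $\mathcal{R}_2$ it is silent, written $u(z)=0$.

The main theorem places no condition on $p_0$ and $p_1$. The following assumptions, which describe the Gaussian model of [1], are used only in Sections III-C and III-D.

*Assumption 1:* The support $\mathcal{T}$ is uniform over the $K$-element subsets of $\{1,\dots,N\}$, where $K\ge1$. □

*Assumption 2:* Given $\mathcal{T}$, the nonzero entries of $\mathbf{s}$ are i.i.d. $\mathcal{N}(0,\sigma_s^2)$. The noise $\mathbf{v}\sim\mathcal{N}(\mathbf{0},\sigma_v^2\mathbf{I}_N)$ is independent of $\mathbf{s}$, and $\sigma_s,\sigma_v>0$. □

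*Assumption 3:* The vector $\mathbf{\Phi}$ has $K_c$ nonzero entries, each equal to $\pm1$, where $K\le K_c\le N-K$. (The upper bound says that $\pi_0>0$.) □

# III. OPTIMAL CENSORING SCHEME

Section III-A formulates the problem and explains the argument. Section III-B states the main theorem. Sections III-C and III-D specialize it to the Gaussian model.

*A. Design Criterion and Key Observations*

The miss, false-alarm and censoring probabilities of a rule are

$$P_M\triangleq\mu_1(\mathcal{R}_0),\qquad P_F\triangleq\mu_0(\mathcal{R}_1),\qquad P_C\triangleq\mu(\mathcal{R}_2). \tag{3.1}$$

For budgets $0<\alpha\le1$ and $0<\beta<1$, the problem of [1] is

$$(P1)\qquad \underset{u}{\text{Minimize}}\ P_M,\quad\text{subject to } P_C\le\alpha,\ \ P_F\le\beta.$$

Consider the following rule $u^*$, whose regions and probabilities we mark with a star. Starting from the largest LR, fill $\mathcal{R}_1^*$ until the false-alarm budget is spent. Continue downwards and fill $\mathcal{R}_2^*$ until the censoring budget is spent. Put what remains in $\mathcal{R}_0^*$. If nothing remains, the rule never misses. Otherwise, it compares with any feasible rule as follows.

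- The ratio $p/p_0$ increases with $L$, so $\mathcal{R}_1^*$ has the largest $\mu$-mass that the false-alarm budget permits.
- The region $\mathcal{R}_2^*$ also has the largest permitted $\mu$-mass, so $\mathcal{R}_0^*$ has the smallest.
- The ratio $p_1/p$ increases with $L$, so a set with at least the $\mu$-mass of $\mathcal{R}_0^*$ has at least its $\mu_1$-mass.

In symbols,

$$P_F\le\beta\ \Longrightarrow\ \mu(\mathcal{R}_1)\le\mu(\mathcal{R}_1^*)\ \overset{P_C\le\alpha}{\Longrightarrow}\ \mu(\mathcal{R}_0)\ge\mu(\mathcal{R}_0^*)\ \Longrightarrow\ P_M\ge P_M^*. \tag{3.2}$$

Appendix A writes these three steps with their constants.

*B. Optimal Censoring Rule*

Only two properties of $u^*$ matter. Its regions are ordered, meaning that for some $0\le a\le b<\infty$,

$$L\le a\ \text{ on }\mathcal{R}_0^*,\qquad a\le L\le b\ \text{ on }\mathcal{R}_2^*,\qquad L\ge b\ \text{ on }\mathcal{R}_1^*. \tag{3.3}$$

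It also spends its budgets, meaning that

$$P_F^*=\beta,\qquad P_C^*\le\alpha,\qquad P_C^*=\alpha\ \text{ if }a>0. \tag{3.4}$$

***Theorem 3.1:*** For arbitrary densities $p_0$ and $p_1$, the following hold.

(i) A rule $u^*$ satisfying (3.3) and (3.4) exists.

(ii) Every such rule solves $(P1)$. The numbers

$$\lambda_2\triangleq\frac{a}{\pi_0+\pi_1a},\qquad \lambda_1\triangleq\lambda_2(\pi_0+\pi_1b) \tag{3.5}$$

are Lagrange multipliers for $(P1)$. That is, every rule, feasible or not, satisfies

$$P_M+\lambda_1(P_F-\beta)+\lambda_2(P_C-\alpha)\ \ge\ P_M^*. \tag{3.6}$$

(iii) If $a>0$, as is the case whenever $P_M^*>0$, then every solution $u$ of $(P1)$ satisfies, with probability one,

$$u(z)=\begin{cases}-1, & \text{if } L(z)<\dfrac{\lambda_2\pi_0}{1-\lambda_2\pi_1};\\[3mm] z, & \text{if } L(z)>\dfrac{\lambda_1-\lambda_2\pi_0}{\lambda_2\pi_1};\\[3mm] 0, & \text{if } \dfrac{\lambda_2\pi_0}{1-\lambda_2\pi_1}<L(z)<\dfrac{\lambda_1-\lambda_2\pi_0}{\lambda_2\pi_1}.\end{cases} \tag{3.7}$$

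*[Proof]:* Given in Appendix A. □

Formula (3.7) is the rule of [1, Theorem 3.1]. Its two thresholds equal $a$ and $b$.

*Remarks:*

(i) If $a=0$, both multipliers vanish and the upper threshold in (3.7) becomes $0/0$. The formula still describes the optimal rule $u^*$ if $\lambda_1/\lambda_2$ is read as $\pi_0+\pi_1b$. It need not describe every solution, as Section III-C shows.

(ii) The endpoint budgets need no new idea. For $\beta=1$, always sending $z$ is optimal. For $\alpha=0<\beta$, the theorem holds with $\mathcal{R}_2^*=\varnothing$ and $a=b$. For $\beta=0<\alpha$, take $\mathcal{R}_1^*=\{p_0=0\}$ and $b=\infty$. Every feasible rule then has $\mu(\mathcal{R}_1\setminus\mathcal{R}_1^*)=0$, and the first two lines of (A.2) give optimality. For $\alpha=\beta=0$, the output $-1$ is forced almost everywhere on $\{p_0>0\}$, and it is optimal to send $z$ elsewhere. □

*C. Closed-Form Thresholds*

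Under Assumptions 1-3, define for $0\le j\le K$

$$w_j\triangleq\binom{K_c}{j}\binom{N-K_c}{K-j}\Big/\binom{N}{K},\qquad \sigma_j^2\triangleq K_c\sigma_v^2+j\sigma_s^2. \tag{3.8}$$

Thus $w_j=\Pr\{|\mathcal{T}\cap\mathcal{A}|=j\}$ and $\pi_0=w_0$. With $Q$ the standard normal tail function, let

$$g(x)\triangleq2\sum_{j=0}^{K}w_j\,Q(x/\sigma_j). \tag{3.9}$$

This is a decreasing bijection from $\mathbb{R}$ onto $(0,2)$, with $g(0)=1$. The next result recovers [1, Theorems 3.4 and 3.5].

***Theorem 3.2:*** Under Assumptions 1-3, put

$$\tau_2\triangleq\sigma_0Q^{-1}(\beta/2),\qquad \tau_1\triangleq g^{-1}\big(\alpha+g(\tau_2)\big). \tag{3.10}$$

Then $(P1)$ is solved by

$$u^*(z)=\begin{cases}-1,&\text{if }|z|<\tau_1;\\ z,&\text{if }|z|>\tau_2;\\ 0,&\text{otherwise.}\end{cases} \tag{3.11}$$

If $\tau_1>0$, the solution is unique up to null sets, and the thresholds in (3.7) are $L(\tau_1)$ and $L(\tau_2)$.

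*[Proof]:* Given in Appendix B. □

If $\tau_1\le0$, the rule (3.11) never misses. It can still be written in the form (3.7) with positive parameters, by inserting $a=L(0)>0$ and $b=L(\tau_2)$ in (3.5). In the Gaussian model, therefore, the formula of [1] gives an optimal rule for all $0<\alpha\le1$ and $0<\beta<1$.

When $\tau_1<0$, however, these positive parameters are not multipliers in the sense of (3.6). Indeed, $P_C^*=1-g(\tau_2)<\alpha$, so moving a short interval from $\mathcal{R}_1^*$ to $\mathcal{R}_2^*$ gives an optimal rule with both constraints slack. This forces both multipliers to vanish. The new rule is not a function of $L$, so the restriction in Theorem 3.1(iii) cannot be dropped.

*D. Communication Cost*

Let $C_0$ be the cost of sending one bit and $C_1$ the cost of sending a real number.

***Theorem 3.3:*** The expected cost of the rule (3.11) is

$$C=C_0\max\{1-\alpha-g(\tau_2),\,0\}+C_1\,g(\tau_2). \tag{3.12}$$

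*[Proof]:* Given in Appendix C. □

For $\alpha+g(\tau_2)\le1$, this is [1, Theorem 3.6]. For larger budgets the maximum with zero, which is absent in [1], is needed because $\mathcal{R}_0^*$ is empty.

# IV. CONCLUSIONS

The optimal ternary censoring rule follows from two Neyman-Pearson comparisons, joined by the fact that three probabilities sum to one. The false-alarm budget alone fixes the upper threshold, and the censoring budget then fixes the lower one. Choosing the thresholds first removes the need to analyze unknown multipliers. It also removes the continuity assumption and gives the closed-form rule directly.

# APPENDIX

*A. Proof of Theorem 3.1*

*Part (i).* We use the usual quantile construction. Let $\nu$ be $\mu_0$ or $\mu$, let $E$ be a measurable set on which $L$ is finite $\nu$-almost everywhere, and let $0<m\le\nu(E)$. The level

$$t\triangleq\inf\{s\ge0:\ \nu(E\cap\{L>s\})\le m\}$$

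is finite, and continuity of measure gives

$$\nu(E\cap\{L>t\})\le m\le\nu(E\cap\{L\ge t\}).$$

Since $\nu$ has a density, the mass of $E\cap(\{L>t\}\cup\{L=t,\ z<x\})$ moves continuously between these two bounds as $x$ runs over $[-\infty,\infty]$. For some $x$ it equals $m$. Call the resulting set a *top part* of $E$. We have $L\ge t$ on it and $L\le t$ on the rest of $E$.

Let $\mathcal{R}_1^*$ be a top part of the whole space with $\mu_0$-mass $\beta$. Call its level $b$ and its complement $E$. If $\mu(E)>\alpha$, let $\mathcal{R}_2^*$ be a top part of $E$ with $\mu$-mass $\alpha$, and call its level $a$. Then $a\le b$, because $L\le b$ on $E$. If $\mu(E)\le\alpha$, let $\mathcal{R}_2^*=E$ and $a=0$. With $\mathcal{R}_0^*=E\setminus\mathcal{R}_2^*$, both (3.3) and (3.4) hold.

*Part (ii).* The ratios

$$\frac{p_1}{p}=\frac{L}{\pi_0+\pi_1L}\qquad\text{and}\qquad\frac{p}{p_0}=\pi_0+\pi_1L$$

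increase strictly with $L\in[0,\infty]$. The first equals $\lambda_2$ at $L=a$, and the second equals $d\triangleq\pi_0+\pi_1b$ at $L=b$. Hence $p_1-\lambda_2p$ has the sign of $L-a$, and $p-dp_0$ has the sign of $L-b$. By (3.3), any rule $u$ satisfies, pointwise,

$$(p_1-\lambda_2p)\big(\mathbf{1}_{\mathcal{R}_0}-\mathbf{1}_{\mathcal{R}_0^*}\big)\ge0,\qquad (p-dp_0)\big(\mathbf{1}_{\mathcal{R}_1^*}-\mathbf{1}_{\mathcal{R}_1}\big)\ge0. \tag{A.1}$$

Therefore

$$\begin{aligned}
P_M-P_M^*\ &\overset{(a)}{\ge}\ \lambda_2\big[\mu(\mathcal{R}_0)-\mu(\mathcal{R}_0^*)\big]\\
&\overset{(b)}{=}\ \lambda_2(\alpha-P_C)+\lambda_2\big[\mu(\mathcal{R}_1^*)-\mu(\mathcal{R}_1)\big]\\
&\overset{(c)}{\ge}\ \lambda_2(\alpha-P_C)+\lambda_2d\,(\beta-P_F).
\end{aligned} \tag{A.2}$$

Here (a) and (c) come from integrating the two inequalities in (A.1). Step (b) holds because the three regions of each rule have total $\mu$-mass one, and $\lambda_2P_C^*=\lambda_2\alpha$ by (3.4). Since $\lambda_1=\lambda_2d$, this proves (3.6). For a feasible rule the last line is nonnegative, so $u^*$ is optimal.

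*Part (iii).* If $a=0$, then $p_1=0$ on $\mathcal{R}_0^*$ and so $P_M^*=0$. Now let $a>0$, so that $\lambda_2>0$, and let $u$ be optimal. Equality then holds throughout (A.2), so both products in (A.1) vanish almost everywhere. Thus $u=u^*$ almost everywhere outside $\{L=a\}\cup\{L=b\}$. Solving (3.5) gives

$$a=\frac{\lambda_2\pi_0}{1-\lambda_2\pi_1},\qquad b=\frac{\lambda_1-\lambda_2\pi_0}{\lambda_2\pi_1},$$

and (3.7) follows from (3.3). □

*B. Proof of Theorem 3.2*

Given $|\mathcal{T}\cap\mathcal{A}|=j$, the measurement is a signed sum of $j$ signal entries and $K_c$ noise entries, all independent. Its law is therefore $\mathcal{N}(0,\sigma_j^2)$. It follows that $\mu(|z|>x)=g(x)$ for $x\ge0$ and, as also computed in [1], that

$$L(z)=\sum_{j=1}^{K}\frac{w_j\sigma_0}{\pi_1\sigma_j}\exp\!\left[\frac{z^2}{2}\left(\frac1{\sigma_0^2}-\frac1{\sigma_j^2}\right)\right]. \tag{B.1}$$

This function is positive and strictly increasing in $|z|$.

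By (3.10), we have $\tau_2>0$ and $\tau_1<\tau_2$, and the rule (3.11) has $P_F^*=2Q(\tau_2/\sigma_0)=\beta$. Put $b=L(\tau_2)$.

If $\tau_1>0$, then $P_C^*=g(\tau_1)-g(\tau_2)=\alpha$, and (3.3) holds with $a=L(\tau_1)>0$. Theorem 3.1(ii) gives optimality. Since the level sets of $L$ are finite, Theorem 3.1(iii) gives uniqueness.

If $\tau_1\le0$, then $P_C^*=1-g(\tau_2)\le\alpha$ and $P_M^*=0$, so the rule is again optimal. □

*C. Proof of Theorem 3.3*

The rule (3.11) sends the measurement with probability $g(\tau_2)$. It sends one bit with probability $\max\{1-g(\tau_1),0\}$. Substituting $g(\tau_1)=\alpha+g(\tau_2)$ gives (3.12). □
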